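\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\noindent{\large\textbf{The Skitovich--Darmois problem for non-vanishing characteristic functions on second countable locally compact Abelian groups}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Let $X$ be a second countable locally compact Abelian group, and let $\xi_1,\dots,\xi_n$ be independent random variables with values in $X$ and non-vanishing characteristic functions. Feldman and Myronyuk asked which distributions the $\xi_j$ can have if the forms $\sum\alpha_j\xi_j$ and $\sum\beta_j\xi_j$ are independent, where $\alpha_j,\beta_j$ are topological automorphisms. For every such $X$ we determine exactly the distributions that occur for some $n$ and some coefficients. For $n=2$ we find the general form of the solutions for each choice of coefficients. For $X=\R^a\times\T^m$, any $n$ and any given coefficients, we prove that all solutions are concentrated, up to shifts, on the subgroup that carries the Gaussian solutions. If the automorphisms $\beta_j\alpha_j^{-1}$ have nonsingular pairwise differences, we obtain on these groups a necessary and sufficient condition for all solutions to be Gaussian. On a torus this condition is decidable.

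\bigskip

\noindent\textbf{1. Introduction}

\bigskip

\noindent The normal law can be recognized from the independence of two linear statistics.

\textbf{The Skitovich--Darmois theorem} (\cite[Ch. 3]{KLR}). \textit{If two linear forms in the same finite family of independent real random variables have nonzero coefficients and are independent, then every variable of the family is Gaussian.}

Ghurye and Olkin reached the same conclusion for random vectors and nonsingular matrix coefficients. The corresponding theory on groups is presented in \cite{Fbook}. Throughout this article $X$ is a second countable locally compact Abelian group, and $\xi_1,\dots,\xi_n$, $n\ge2$, are independent random variables with values in $X$ whose distributions $\mu_j$ have non-vanishing characteristic functions. We put
$$L_1=\alpha_1\xi_1+\dots+\alpha_n\xi_n,\qquad L_2=\beta_1\xi_1+\dots+\beta_n\xi_n,$$
where $\alpha_j,\beta_j$ are topological automorphisms of $X$. A \textit{circle} in $X$ is a subgroup topologically isomorphic to $\T=\{z\in\mathbb C:|z|=1\}$.

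\textbf{Theorem A} (Feldman \cite{F03}). \textit{If $X$ contains no circle and $L_1$, $L_2$ are independent, then all $\mu_j$ are Gaussian.}

This is false on every group that contains a circle. Feldman and Myronyuk \cite{FM} therefore posed the following problem.

\textbf{Problem 1.} \textit{For an arbitrary $X$, find the distributions $\mu_j$ that are compatible with the independence of $L_1$ and $L_2$.}

The known results beyond Theorem A concern $n=2$. They cover the circle \cite{BES}, the products of $\T$ with $\R$ or with a solenoid \cite{FM11}, and, in part, the torus $\T^2$ \cite{MF}. The sum and the difference are treated in \cite{F15} when the connected component of zero has finitely many elements of order 2. The article \cite{FM} deals with $n=2$ on groups that do not contain $\T^2$, and its authors considered a complete solution unlikely in the presence of $\T^2$. Related work studies three forms in three variables on cylinders \cite{FMcyl} and infinite forms on groups without circles \cite{F26}.

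Call a distribution \textit{admissible} if it is one of the $\mu_j$ for some $n$ and some independent forms $L_1$, $L_2$. The classical theorem and Theorem A say that, on their groups, the admissible distributions are the Gaussian ones. Our main result, Theorem 1, determines the admissible distributions on every second countable $X$. There are two conditions. The first is a Gaussian condition along the annihilator of the maximal torus of $X$. The second bounds the decay of the characteristic function. On $\T^m$, $2\le m<\infty$, for example, $\mu$ is admissible if and only if $|\hat\mu(k)|\ge\exp\{-C|k|^d\}$ for some $C$ and $d$. On $\T$ the same holds with $d=2$.

We then fix the coefficients. For $n=2$ and every $X$, Theorem 2 gives the general form of the pair $(\mu_1,\mu_2)$. It leads to an example showing that one assertion of \cite[Theorem 3]{FM} fails for groups of infinite dimension (Remark 2).

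For any $n$ and $X=\R^a\times\T^m$, Theorem 3 shows that the Gaussian solutions, which are given by a linear matrix equation, control where all other solutions are concentrated. Theorem 4 determines the coefficients for which the Skitovich--Darmois theorem holds on these groups, provided the $\beta_j\alpha_j^{-1}$ have nonsingular pairwise differences. For $n=2$ this proviso is not needed (Corollary 1). Such a criterion was obtained in \cite{MF} for $n=2$ and $X=\T^2$. For $n\ge3$ and fixed coefficients we do not parametrize all solutions, and we do not obtain a criterion when some difference is singular.

We use duality theory as in \cite{HR}. Let $Y=X^*$ be the character group, $(x,y)$ the pairing, $A(Y,G)$ the annihilator of $G$, and $\tilde\delta$ the adjoint of $\delta$. A distribution is Gaussian if its characteristic function is $(x,y)e^{-\varphi(y)}$, where $\varphi\ge0$ is continuous and quadratic, that is, $\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v)$. Then $\varphi(y)=\|Ay\|^2$ for a continuous homomorphism $A$ of $Y$ into a real Hilbert space.

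For a real function we put $\Delta_hf(y)=f(y+h)-f(y)$. For a function with values in $\mathbb C\setminus\{0\}$ we put $\Delta_hf(y)=f(y+h)/f(y)$. If all differences $\Delta_{h_0}\cdots\Delta_{h_d}f$ are trivial, $f$ is called a polynomial, respectively a \textit{multiplicative polynomial}, of degree at most $d$. A continuous multiplicative polynomial on $\R^a$ is the exponential of an ordinary polynomial. By the Marcinkiewicz theorem a characteristic function of this kind is Gaussian, and by the Cram\'er theorem so are its factors \cite{LO}.

A function $g$ is \textit{Hermitian} if $g(0)=1$ and $g(-y)=\overline{g(y)}$. On a discrete group, a Hermitian function with $\sum_{y\ne0}|g(y)|<1$ is a characteristic function, because its Fourier series is a positive density.

Replacing $\xi_j$ by $\alpha_j\xi_j$, we assume that $L_1=\sum\xi_j$ and $L_2=\sum\delta_j\xi_j$. Put $\eps_j=\tilde\delta_j$. The forms are independent if and only if the functions $f_j=\hat\mu_j$ satisfy
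\begin{equation}\tag{1}
\prod_{j=1}^nf_j(u+\eps_jv)=\prod_{j=1}^nf_j(u)\prod_{j=1}^nf_j(\eps_jv),\qquad u,v\in Y
\end{equation}
(\cite[\S10.1]{Fbook}). In that case we call $(\mu_j)$ a \textit{solution}; the characteristic functions of a solution are always non-vanishing. Shifts of solutions are solutions. Two solutions, for two lists of coefficients, can be joined into one. Variables with the same coefficient can be added, and a variable can be split into independent summands. We write $\psi_j=-\log|\hat\mu_j|$, $P=\sum\psi_j$ and $Q=\sum\psi_j\circ\eps_j$, so that
\begin{equation}\tag{2}
\sum_{j=1}^n\psi_j(u+\eps_jv)=P(u)+Q(v),\qquad 0\le\psi_j\le P .
\end{equation}

\bigskip

\noindent\textbf{2. Description of the admissible distributions}

\bigskip

By \cite[Lemma 3]{FM}, the connected component of zero of $X$ is a product $\R^a\times K\times T$, where $K$ is compact and contains no circle, and $T\cong\T^{\m}$, $0\le\m\le\aleph_0$. The torus $T$ contains every circle of $X$, so it is invariant under all automorphisms. The same is then true of the open subgroup $Y_0=A(Y,T)$. Since $Y/Y_0$ is free, we can fix dual decompositions
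$$Y=Y_0\times D,\qquad X=X_0\times T,$$
and a basis $e_1,e_2,\dots$ of the free group $D=T^*$. The group $X_0$ contains no circle.

The first lemma is the usual finite difference argument (cf. \cite[\S10]{Fbook}).

\textbf{Lemma 1.} \textit{For a solution, $\prod\hat\mu_j$ and $\prod\hat\mu_j\circ\eps_j$ are multiplicative polynomials of degree at most $n$, and}
\begin{equation}\tag{3}
\Delta_h\Delta_k\Big(\prod_{i\ne j}\Delta_{h_i}\Big)\hat\mu_j=1,\qquad h,k\in Y,\quad h_i\in(\eps_j-\eps_i)Y .
\end{equation}

\textbf{Proof.} A difference in $(u,v)$ with step $(-\eps_ik,k)$ removes the $i$th factor on the left of (1). A step $(h,0)$ removes the second product on the right, and a step $(0,k)$ removes the first. Remove all terms except the one in question, and use the surjectivity of the $\eps_i$. $\Box$

\textbf{Lemma 2.} \textit{If $A$ is a continuous homomorphism of $Y_0$ into a real Hilbert space, then the closure of $A(Y_0)$ is a linear subspace.}

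\textbf{Proof.} Factor out the largest linear subspace contained in the closure. We may then assume that the closure contains no line, and must show that $A=0$. The group $Y_0$ has an open subgroup that is a product of a vector group and a compact group, and $A$ vanishes on it. So $A(Y_0)$ is countable and $\Ker A$ is open. Each finite-dimensional subspace meets $A(Y_0)$ in a discrete subgroup. Hence the subgroups of finite rank of $A(Y_0)$ are free, and $A(Y_0)$ is free by Pontryagin's criterion \cite[\S19]{Fu}. If $A\ne0$, then $Y_0$ maps continuously onto $\Z$, and $X_0$ contains a circle. $\Box$

The next lemma uses entire functions in the manner of Cram\'er's proof. For moduli on $\R\times\T$, a representation of this type appears in \cite[Lemma 8]{FMcyl}.

\textbf{Lemma 3.} \textit{Let $\mu_1,\dots,\mu_n$, $n\ge1$, be distributions on $X$ such that $\prod\hat\mu_j$ is a multiplicative polynomial and each $\hat\mu_j|_{Y_0}$ is a Gaussian characteristic function. Then}
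\begin{equation}\tag{4}
\hat\mu_j(y+s)=\hat\mu_j(y)\hat\mu_j(s)e^{-b_j(s,y)},\qquad y\in Y,\ s\in Y_0,
\end{equation}
\textit{where $b_j(s,y)$ is real, is additive in $s$, and satisfies $b_j(s,y)^2\le4\psi_j(s)\psi_j(y)$.}

\textbf{Proof.} After shifts, $\hat\mu_j(s)=\exp\{-\|A_js\|^2/2\}$ on $Y_0$, where $A_j$ is a continuous homomorphism into a Hilbert space $\mathcal H_j$. Let $W_j$ be an isonormal Gaussian process on $\mathcal H_j$. The families $(\xi_j,s)$ and $e^{iW_j(A_js)}$, $s\in Y_0$, have the same mixed moments, hence the same finite-dimensional distributions. Fix $y\in Y$. The functional
$$\sum c_re^{iW_j(A_js_r)}\longmapsto\mathbf E\Big[(\xi_j,y)\sum c_r(\xi_j,s_r)\Big]$$
is therefore well defined and has norm at most 1 with respect to the $L^1$ norm. By the Hahn--Banach theorem there is a random variable $g_j$ with $|g_j|\le1$ such that
$$\hat\mu_j(y+s)=F_j(A_js),\qquad F_j(h)=\mathbf E\big[g_je^{iW_j(h)}\big].$$
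The function $F_j$ is continuous, and $F_j(th)$ is entire in $t$, with modulus at most $\exp\{\|h\|^2(\operatorname{Im}t)^2/2\}$.

Put $A=(A_1,\dots,A_n)$ and $F(h)=\prod F_j(h_j)$. On $A(Y_0)$ the function $F$ is a multiplicative polynomial. The corresponding identity, written without denominators, extends to the closure of $A(Y_0)$. By Lemma 2 this closure contains the line through $As$ for each $s\in Y_0$. So $\log F(tAs)$ is a polynomial for small real $t$, and by analyticity $F(tAs)$ has no complex zeros. Hadamard's theorem gives
$$F_j(tA_js)=\hat\mu_j(y)\exp\{-a_jt^2/2-b_jt\}$$
with complex $a_j,b_j$ depending on $s$ and $y$. With $\sigma_j=\|A_js\|^2=2\psi_j(s)$ we have
\begin{equation}\tag{5}
\operatorname{Re}(-a_jt^2/2-b_jt)\le\sigma_j(\operatorname{Im}t)^2/2+\psi_j(y),\qquad t\in\mathbb C .
\end{equation}
Real and imaginary $t$ show that $0\le\operatorname{Re}a_j\le\sigma_j$. On the other hand,
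$$\sum_j\operatorname{Re}a_j=P(y+s)+P(y-s)-2P(y).$$
This is a bounded polynomial in $y$, so it equals its value $\sum\sigma_j$ at $y=0$. Hence $\operatorname{Re}a_j=\sigma_j$ for all $j$. For $t=\tau+i\eta$, inequality (5) now reads
$$-\sigma_j\tau^2/2-\tau\operatorname{Re}b_j+\eta(\tau\operatorname{Im}a_j+\operatorname{Im}b_j)\le\psi_j(y).$$
It follows that $a_j$ and $b_j$ are real and $b_j^2\le2\sigma_j\psi_j(y)$. The value $t=1$ gives (4). Finally, $b_j=-i\,\mathbf E[g_jW_j(A_js)]/\hat\mu_j(y)$ is additive in $s$. $\Box$

Lemma 3 applies to every solution, by Lemma 1 and by Theorem A for the group $X/T$. The next lemma supplies solutions of arbitrarily high degree. A homogeneous polynomial is called positive if it is positive outside the origin.

\textbf{Lemma 4.} \textit{For each even $d\ge2$ there are matrices $\eps_1=I,\eps_2,\dots,\eps_n\in SL_2(\Z)$ and positive homogeneous polynomials $p_1,\dots,p_n$ of degree $d$ on $\R^2$ such that}
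$$\sum p_j(u+\eps_jv)=\sum p_j(u)+\sum p_j(\eps_jv).$$

\textbf{Proof.} Let $\mathcal M$ be the space of homogeneous polynomials of degree $d$ in $(u,v)\in\R^2\times\R^2$ that vanish for $u=0$ and for $v=0$. Let $\mathcal C\subset\mathcal M$ be the convex cone of finite sums of the polynomials
$$M(p,\alpha,\beta)=p(\alpha u+\beta v)-p(\alpha u)-p(\beta v),$$
where $p$ is positive of degree $d$ and $\alpha,\beta\in SL_2(\Z)$.

Let $\ell,\ell'$ be primitive integer linear forms on $\R^2$, and let $0<r<d$. Choose $\alpha\in SL_2(\Z)$ with second row $\ell$ and $\beta\in SL_2(\Z)$ with first row $\ell'$. Put
$$\alpha_N=\begin{pmatrix}1&N\\0&1\end{pmatrix}\alpha,\qquad \beta_N=\begin{pmatrix}1&0\\N&1\end{pmatrix}\beta,\qquad p(z)=z_1^d+z_2^d\pm\tfrac12z_1^rz_2^{d-r}.$$
The polynomial $p$ is positive. As $N\to\infty$ we have $\alpha_Nu/N\to(\ell(u),0)$ and $\beta_Nv/N\to(0,\ell'(v))$, so that
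$$N^{-d}M(p,\alpha_N,\beta_N)\to\pm\tfrac12\ell(u)^r\ell'(v)^{d-r}.$$
These limits span $\mathcal M$, and both signs occur. Thus $\mathcal C$ is dense in the finite-dimensional space $\mathcal M$. Being convex, it equals $\mathcal M$. In particular $-M(p_1,I,I)\in\mathcal C$ for any positive $p_1$. Since $M(p,\alpha,\beta)=M(p\circ\alpha,I,\alpha^{-1}\beta)$, this is the required identity. $\Box$

\textbf{Theorem 1.} \textit{Let $X$ be a second countable locally compact Abelian group, and let $\mu$ be a distribution on $X$ with non-vanishing characteristic function. Then $\mu$ is admissible if and only if the following two conditions hold.}

$(i)$ \textit{For $y\in Y$ and $s\in Y_0$ we have $\hat\mu(y+s)=\hat\mu(y)\hat\mu(s)e^{-b(s,y)}$, where $b(s,y)$ is real and additive in $s$.}

$(ii)$ \textit{There are a positive integer $d$, equal to $2$ if $\m=1$, and constants $B_m$ such that for every finite $m$ with $1\le m\le\m$}
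$$|\hat\mu(k_1e_1+\dots+k_me_m)|\ge\exp\{-B_m\max|k_i|^d\},\qquad k\in\Z^m .$$
\textit{The number of variables and the coefficients can be chosen to depend only on $X$ and $d$.}

\textbf{Proof. Necessity.} Let $\mu$ be the distribution of $\xi_1$. Applying $\alpha_1^{-1}$ to $L_1$, we can reach the form (1) without changing $\xi_1$. Condition $(i)$ is (4). By (2) and Lemma 1, the inequality in $(ii)$ holds with $d=n$.

Let $\m=1$ and $e=e_1$. Suppose that the polynomial $p(k)=P(ke)$ has degree $d>2$. For fixed $s\in Y_0$ and $l\in\Z$, Lemma 3 gives
$$\psi_j(lke+ks)=\psi_j(lke)+O(|k|^{1+d/2})=\psi_j(lke)+o(|k|^d).$$
Note that $\eps_je\in\pm e+Y_0$. Put $u=ke$, $v=ke$ and then $u=ke$, $v=-ke$ in (2), and add the results. We obtain $p(2k)=4p(k)+o(|k|^d)$, which is impossible for $d>2$. So $(ii)$ holds with $d=2$.

\textbf{Sufficiency.} We first construct a solution $(\tau_j)$ on $T$, with $\delta_1=I$, such that
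\begin{equation}\tag{6}
\sum_{k\in D,\ k\ne0}|\hat\tau_1(k)|\,|\hat\mu(k)|^{-2}<1 .
\end{equation}
For $\m=0$ there is nothing to do. For $\m=1$ take $\delta_2=-I$ and $\hat\tau_1(k)=\hat\tau_2(k)=e^{-Ck^2}$ with large $C$.

Let $\m\ge2$. Apply Lemma 4 in degree $2d$, and scale the $p_j$ so that $p_1(z)\ge z_1^{2d}+z_2^{2d}$. If the constants $C_i\ge2$, $1\le i<\m$, are large, all the functions $\exp\{-C_ip_j(k_i,k_{i+1})\}$ are characteristic functions. Their products over odd $i$ form a solution on $T$. Its coefficients are block diagonal, with the blocks $\eps_j$ and with 1 at unpaired coordinates. The same holds for even $i$. Join these two solutions and add their first variables. Then
$$\hat\tau_1(k)=\exp\Big\{-\sum_iC_ip_1(k_i,k_{i+1})\Big\}.$$
For $k\ne0$ let $m\ge2$ be the least integer such that $k_i=0$ for $i>m$. Then $(k_{m-1},k_m)\ne0$, and
$$\sum_iC_ip_1(k_i,k_{i+1})\ge C_{m-1}-2+2\sum_ik_i^{2d},\qquad 2B_m\max|k_i|^d\le B_m^2+\sum_ik_i^{2d}.$$
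So the terms of (6) with this value of $m$ sum to at most $2^m\exp\{B_m^2+2-C_{m-1}\}$. This is less than $2^{-m}$ if $C_{m-1}$ is large, and (6) follows.

By (6) there is a distribution $\rho$ on $T$ with $\hat\rho(k)=\hat\tau_1(k)/\hat\mu(k)^2$. Condition $(i)$ gives
$$\hat\mu(y+s)\hat\mu(y-s)=\hat\mu(y)^2|\hat\mu(s)|^2,\qquad y\in Y,\ s\in Y_0 .$$
Taking $y\in Y_0$, we see that $|\hat\mu(s)|^2$ is the characteristic function of a Gaussian distribution $\gamma$ on $X_0$. Taking $y\in D$, we get
$$\mu*\mu'*\rho=\gamma*\tau_1,$$
where $\mu'$ is the image of $\mu$ under the map $(x_0,t)\mapsto(-x_0,t)$.

Extend the coefficients of $(\tau_j)$ to $X$ by the identity on $X_0$. Join $(\tau_j)$ with the solution $(\gamma,\gamma)$ for the coefficients $I,-I$. Add the two variables with distributions $\tau_1$ and $\gamma$ and coefficient $I$. Then split their sum into independent summands with distributions $\mu$ and $\mu'*\rho$. The result is a solution that contains $\mu$. $\Box$

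\textbf{Remark 1.} On $\R\times\T^m$, condition $(i)$ means that
$$\hat\mu(s,k)=\hat\mu(0,k)\exp\{its-\sigma s^2-\lambda(k)s\},$$
where $t\in\R$, $\sigma\ge0$, and $\lambda$ is a real function with $\lambda(0)=0$ which need not be linear. On $\T^m$, $m<\infty$, condition $(i)$ is empty, and every distribution with an atom of mass greater than $1/2$ is admissible. On $\T^2$ the distribution with $\hat\mu(k)=e^{-C|k|^d}$, $C$ large, is admissible, but by Lemma 1 it requires $n\ge d$. So no fixed number of variables yields all admissible distributions.

\bigskip

\noindent\textbf{3. The case of two random variables}

\bigskip

Let $n=2$. We may assume that $\delta_1=I$ and $\delta_2=\delta$. Put $\eps=\tilde\delta$ and $\theta=I-\eps$. Suppose that $f_1(0)=f_2(0)=1$ and that $f=f_1f_2$ is a multiplicative polynomial of degree at most 2. By Lemma 1 this holds for every solution. Then
$$\Omega(u,v)=\frac{f(u+v)}{f(u)f(v)}$$
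is symmetric and multiplicative in each argument. Equation (1) takes the form $f_2(u+v)/f_2(u+\eps v)=\Omega(u,v)f_2(v)/f_2(\eps v)$. With $y=u+\eps v$, it says that $f_2(y+\theta v)/(f_2(y)\Omega(y,v))$ does not depend on $y$. So (1) is equivalent to
\begin{equation}\tag{7}
f_2(y+\theta v)=f_2(y)f_2(\theta v)\Omega(y,v),\qquad y,v\in Y .
\end{equation}

We first construct some solutions of (7) with values $\pm1$. Identify $D$ with $Y/Y_0$, so that $\theta$ acts on $D$. Let $\Omega:D\times D\to\{\pm1\}$ be a bicharacter such that
\begin{equation}\tag{8}
\Omega(v,v)=\Omega(\theta v,v)=1\ \text{ for all }v,\qquad \Omega(\cdot,v)\equiv1\ \text{ if }\theta v=0 .
\end{equation}
The function $\omega(k)=\prod_{i<j}\Omega(e_i,e_j)^{k_ik_j}$ satisfies $\omega(u+v)=\omega(u)\omega(v)\Omega(u,v)$. By (8), $(\theta u,\theta v)\mapsto\Omega(\theta u,v)$ is a well-defined bicharacter of the free group $\theta D$, equal to 1 on the diagonal. The same formula, in a basis of $\theta D$, attaches to it a function $\omega'$ on $\theta D$. Choose a representative $y$ of each coset of $\theta D$, with $y=0$ for $\theta D$ itself, and put
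$$\omega_2^\Omega(y+\theta v)=\omega'(\theta v)\Omega(y,v),\qquad \omega_1^\Omega=\omega\,\omega_2^\Omega .$$
Direct substitution shows that this pair satisfies (7). As functions on $Y$, the $\omega_j^\Omega$ are constant on the cosets of $Y_0+2\theta Y$.

\textbf{Theorem 2.} \textit{Let $X$ be a second countable locally compact Abelian group, let $\delta$ be a topological automorphism of $X$, and let $\hat\mu_1,\hat\mu_2$ be non-vanishing. The forms $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ are independent if and only if}
$$\hat\mu_1=\hat\gamma_1\,\omega_1^\Omega\,g^{-1},\qquad \hat\mu_2=\hat\gamma_2\,\omega_2^\Omega\,g,$$
\textit{where $(\gamma_1,\gamma_2)$ is a Gaussian solution, $\Omega$ satisfies $(8)$, and $g$ is a continuous non-vanishing function constant on the cosets of $(I-\tilde\delta)Y$.}

\textbf{Proof.} Each of the pairs $(\hat\gamma_1,\hat\gamma_2)$, $(\omega_1^\Omega,\omega_2^\Omega)$, $(g^{-1},g)$ satisfies (1), which proves sufficiency. For necessity we treat the moduli and the phases separately.

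\textbf{1.} The function $P$ is quadratic; let $P(u,v)$ be its polar form. Put $H=\theta Y$. By (7),
\begin{equation}\tag{9}
\psi_2(y+h)=\psi_2(y)+\psi_2(h)+2B(y,h),\qquad y\in Y,\ h\in H,
\end{equation}
where $B(y,\theta v)=P(y,v)$ is additive in each argument. In particular $\psi_2(h)=\|Ah\|^2$ for a homomorphism $A$ of $H$ onto a total subset of a Hilbert space. For all integers $N,M$,
$$0\le\psi_2(Ny+Mh)\le N^2P(y)+2NMB(y,h)+M^2\|Ah\|^2 .$$
Hence $B(y,h)^2\le P(y)\|Ah\|^2$. By the Riesz theorem, $A$ extends to a homomorphism on $Y$ with $B(y,h)=\langle Ay,Ah\rangle$ and $\|Ay\|^2\le P(y)$.

The functions $\varphi_2(y)=\|Ay\|^2$ and $\varphi_1=P-\varphi_2$ are thus continuous, nonnegative and quadratic. Since $\varphi_2$ also satisfies (9), the pair $(e^{-\varphi_1},e^{-\varphi_2})$ satisfies (7) and defines a Gaussian solution. Moreover, $\psi_2-\varphi_2=\varphi_1-\psi_1$ is constant on the cosets of $H$.

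\textbf{2.} Put $l_j=\hat\mu_j/|\hat\mu_j|$. By (4), after shifts, the $l_j$ are functions on $D=Y/Y_0$. They satisfy (7) with their own symmetric bicharacter $\Omega$. Since the $l_j$ are Hermitian, $\Omega(v,-v)=1$, so $\Omega(v,v)=1$ and $\Omega^2=1$. Putting $y=-\theta v$ in (7) gives $\Omega(\theta v,v)=1$. The last condition in (8) is immediate from (7).

The product of the functions $l_j'=l_j/\omega_j^\Omega$ is a character of $D$, and $l_2'(y+h)=l_2'(y)l_2'(h)$ for $h\in\theta D$. Extend the character $l_2'|_{\theta D}$ to a character $\chi$ of $D$. Then $l_2'/\chi$ is constant on the cosets of $\theta D$. Put $g=e^{\varphi_2-\psi_2}l_2'/\chi$ and include the characters in the $\hat\gamma_j$. $\Box$

\textbf{Remark 2.} Let $X=\R^a\times K\times\T$, where $K$ is compact, connected and contains no circle. It is asserted in \cite[Theorem 3]{FM} that all solutions are Gaussian if $\delta|_\T=I$. This is true if $K$ has finite dimension. The following example, based on the log-normal moments of Stieltjes, shows that it is false in general.

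Let $Y$ be the discrete group of Laurent polynomials $y=\sum y_it^i\in\mathbb Q[t,t^{-1}]$ with $y(1)\in\Z$, and let $\eps y=ty$. The subgroup $Y_0=\{y:y(1)=0\}$ is a rational vector space. So $X=K\times\T$ with $K$ as above, and $\delta|_\T=I$. Define a linear functional by $\Lambda(t^i)=(-1)^i4^{i^2}$, and put
$$\varphi_1(y)=-\Lambda(ty^2),\qquad \varphi_2(y)=\Lambda(y^2).$$
The pair $(e^{-\varphi_1},e^{-\varphi_2})$ satisfies (1). Each of the two forms equals $\sum_{i,l}z_iz_l4^{-(i-l)^2}$, with $z_i=(-1)^i4^{2(i+1/2)^2}y_i$ for $\varphi_1$ and $z_i=(-1)^i4^{2i^2}y_i$ for $\varphi_2$. Diagonal dominance and the Cauchy inequality give
$$\varphi_j(y)\ge\tfrac13\sum z_i^2\ge\tfrac16\,y(1)^2 .$$
Let $\nu$ be any non-Gaussian distribution on $\T$ with $|\hat\nu(k)|\ge e^{-Ck^2}$. For large $N$ the function $e^{-Nk^2/6}/\hat\nu(k)$ is a characteristic function on $\Z$. Hence
$$\hat\mu_1(y)=e^{-N\varphi_1(y)}/\hat\nu(y(1)),\qquad \hat\mu_2(y)=e^{-N\varphi_2(y)}\hat\nu(y(1))$$
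are characteristic functions, and they form a non-Gaussian solution. The argument in \cite{FM} needs $I-\eps$ to be surjective on $Y_0\otimes\R$ when it is injective there, which fails in this example.

\bigskip

\noindent\textbf{4. The Skitovich--Darmois theorem with given coefficients on the groups $\R^a\times\T^m$}

\bigskip

In this section $X=\R^a\times\T^m$, $r=a+m<\infty$, and $Y=\R^a\times\Z^m\subset\R^r$. By \cite[Theorem 1 and Proposition 1]{FM}, Problem 1 reduces to this case whenever the connected component of zero has finite dimension. Let $\pi:\R^r\to X$ be the covering homomorphism. We regard $\delta_j$ and $\eps_j$ as mutually transposed matrices. Continuous real polynomials on $Y$ are identified with polynomials on $\R^r$.

Up to shifts, the Gaussian solutions are given by $\hat\gamma_j(y)=\exp\{-\langle A_jy,y\rangle\}$, where the $A_j$ are symmetric positive semidefinite matrices with
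\begin{equation}\tag{10}
A_1\eps_1+\dots+A_n\eps_n=0 .
\end{equation}
Such tuples can be added, so there is one in which every range is as large as possible. Denote these ranges by $V_j$, and put $V=V_1+\dots+V_n$.

For a subspace $W\subset\R^r$ let $G_W=W/(W\cap\Ker\pi)$. This is a product of a vector group and a torus $T_W$. It is mapped continuously and bijectively onto the subgroup $\pi(W)$, which need not be closed. We identify $T_W$ with its image, the largest subtorus of $X$ whose Lie algebra lies in $W$. Every element of finite order in $\pi(W)$ lies in $T_W$. The group $G_W^*$ is a closed subgroup of $\R^r/W^\perp$, and the natural map $q_W:Y\to G_W^*$ has dense image. For $W=V_j$ we write $G_j$, $T_j$, $q_j$.

The following lemma adapts the argument of \cite[Theorem 1]{FM}.

\textbf{Lemma 5.} \textit{If $|\hat\mu(y)|\to1$ as $q_Wy\to0$, then a shift of $\mu$ is the image of a distribution on $G_W$.}

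\textbf{Proof.} The positive definite function $f=|\hat\mu|^2$ satisfies $|f(u)-f(v)|^2\le2(1-f(u-v))$. So it is a uniformly continuous function of $q_Wy$ and extends to a characteristic function on $G_W^*$. Thus the difference of two independent variables with distribution $\mu$ lies in $\pi(W)$ almost surely. By Fubini's theorem $\mu$ is concentrated on a coset of $\pi(W)$. Finally, $G_W\to\pi(W)$ is a Borel isomorphism. $\Box$

The main step of this section is the next lemma. Its induction follows the facial reduction of convex programming \cite{BW}, and each step is carried out by a heat flow that preserves the equation.

\textbf{Lemma 6.} \textit{Let $\phi_j\ge0$ be continuous functions of polynomial growth on $\R^r$ whose Fourier transforms have compact support. Assume that}
\begin{equation}\tag{11}
\sum_j\phi_j(u+\eps_jv)=R(u)+R'(v),\qquad u,v\in\R^r,
\end{equation}
\textit{where $R$ and $R'$ are polynomials. Then $R$ is invariant under translations by $V^\perp$. If all $\phi_j$ are polynomials, then $\phi_j$ is invariant under translations by $V_j^\perp$.}

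\textbf{Proof.} Suppose that each $\phi_j$ is invariant under $U_j^\perp$, for some subspaces $U_j$. Initially $U_j=\R^r$. We use induction on $\sum\dim U_j$. If (10) has a positive semidefinite solution with ranges exactly $U_j$, then $U_j\subset V_j$. Both assertions follow, since $R=\sum\phi_j-R'(0)$.

Suppose there is no such solution. Consider the space of tuples of symmetric matrices $A_j$ with ranges in $U_j$. Its subspace defined by (10) misses the open cone of tuples that are positive definite on the $U_j$. So some nonzero functional vanishes on this subspace and is nonnegative on the cone. It has the form $\operatorname{tr}(\sum A_j\eps_jB)$ for a matrix $B$. Evaluating it on matrices of rank one, we find that the quadratic forms
$$S_j(x)=\langle Bx,\delta_jx\rangle,\qquad x\in U_j,$$
are nonnegative and not all zero. Put $U_j'=\{x\in U_j:S_j(x)=0\}$. For $t\ge0$ let $\phi_j^t$ be the convolution of $\phi_j$ with the Gaussian measure on $U_j$ whose characteristic function is $e^{-tS_j}$.

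We claim that the $\phi_j^t$ satisfy (11) with the same $R$ and $R'$. Write $\phi_j(y)=\Phi_j(e^{i\langle\cdot,y\rangle})$, where $\Phi_j$ is a compactly supported Schwartz distribution on $U_j$. Represent $R$ and $R'$ in the same way by $\Phi$ and $\Phi'$. By Fourier uniqueness, (11) means that
$$\sum_j\Phi_j\big(\Theta(x,\delta_jx)\big)=\Phi\big(\Theta(x,0)\big)+\Phi'\big(\Theta(0,x')\big)$$
for all smooth functions $\Theta(x,x')$. The choice $\Theta=\exp\{i\langle x,u\rangle+i\langle x',v\rangle-t\langle Bx,x'\rangle\}$ proves the claim.

Consequently $0\le\phi_j^t\le R+R'(0)$ for all $t\ge0$. The Fourier transforms of the $\phi_j^t$ are supported in a fixed compact set, so $\phi_j^t$ equals its convolution with a fixed Schwartz function. Hence these functions are locally equicontinuous. Along a sequence $t\to\infty$ they converge to functions $\phi_j'$ that satisfy the hypotheses of the lemma with the same $R$ and $R'$.

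The Gaussian measure above has a density $g_t$ on the orthogonal complement of $U_j'$ in $U_j$. For $h$ in that complement and $t\ge1$, the mean value theorem gives $|g_t(z+h)-g_t(z)|\le C_ht^{-1/2}g_{2t}(z)$. Therefore
$$|\phi_j^t(y+h)-\phi_j^t(y)|\le C_ht^{-1/2}\phi_j^{2t}(y)\to0 .$$
So $\phi_j'$ is invariant under $(U_j')^\perp$, and $\sum\dim U_j'<\sum\dim U_j$. If $\phi_j$ is a polynomial, then $\phi_j^t(y)$ is a polynomial in $t$ that is bounded for $t\ge0$, whence $\phi_j'=\phi_j$. The induction hypothesis, applied to the $\phi_j'$, completes the proof. $\Box$

\textbf{Theorem 3.} \textit{Let $X=\R^a\times\T^m$, and let $\delta_1,\dots,\delta_n$ be arbitrary topological automorphisms of $X$. In every solution, each $\mu_j$ is concentrated on a coset of $\pi(V)$. If $T_V=\{0\}$, then every solution is Gaussian.}

\textbf{Proof.} Take a Schwartz function $\kappa\ge0$ on $\R^r$ with integral 1 whose Fourier transform is supported in a small ball about 0. Put
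$$\kappa_j(w)=\int_{\R^r}\kappa(w-\eps_jz)\kappa(z)\,dz,\qquad \phi_j(w)=\int_Y\psi_j(y)\kappa_j(w-y)\,dy .$$
Here $Y$ carries the product of Lebesgue and counting measures. By (2) and Lemma 1, the $\phi_j$ are nonnegative and have polynomial growth. Their Fourier transforms have compact support.

By Poisson summation, a Schwartz function whose Fourier transform is supported near 0 has the same integral over $Y$ as over $\R^r$. Hence
$$\int_Y\kappa(u-y+\eps_jv')\kappa(v-v')\,dv'=\kappa_j(u+\eps_jv-y).$$
Multiply (2), written at $(u',v')$, by $\kappa(u-u')\kappa(v-v')$ and integrate over $Y\times Y$. We obtain (11) with $R=P*\kappa$ and $R'=Q*\kappa$.

Convolution with $\kappa$ is injective on polynomials and commutes with translations. So Lemma 6 shows that $P$ is invariant under $V^\perp$. Since $0\le\psi_j\le P$, Lemma 5 applies. After shifts, the $\mu_j$ are images of distributions $\lambda_j$ on $G_V$. By continuity $\prod\hat\lambda_j$ has modulus $e^{-P}$ and is a multiplicative polynomial. If $T_V=\{0\}$, then $G_V$ is a vector group, and the theorems of Marcinkiewicz and Cram\'er show that the $\lambda_j$ are Gaussian. $\Box$

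\textbf{Theorem 4.} \textit{Let $X=\R^a\times\T^m$, and assume that $\det(\delta_i-\delta_j)\ne0$ for $i\ne j$. Then all solutions are Gaussian if and only if the following two conditions hold.}

$(a)$ \textit{$T_j\cap\Ker(\delta_i-\delta_j)=\{0\}$ for all $i\ne j$.}

$(b)$ \textit{If Hermitian multiplicative polynomials $l_j:T_j^*\to\T$ of degree at most $n$, regarded as functions on $Y$, satisfy $(1)$, then all $l_j$ are characters.}

\noindent\textit{The two conditions are necessary also without the assumption on the determinants.}

\textbf{Proof. Necessity.} Take a solution of (10) with ranges $V_j$, multiply it by a large constant, and let $(\gamma_j)$ be the corresponding Gaussian solution. Then $\gamma_j$ has a Gaussian factor on $T_j$ with characteristic function $e^{-C|k|^2}$, where $C$ is as large as we wish. So $\hat\gamma_jg$ is a characteristic function for any prescribed bounded Hermitian function $g$ on $T_j^*$.

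If $(b)$ fails, the functions $\hat\gamma_jl_j$ form a non-Gaussian solution. If $(a)$ fails, take $z\in T_j$, $z\ne0$, with $\delta_iz=\delta_jz$, and put $g(y)=\frac23+\frac13(z,y)$. Replace $\hat\gamma_i$ by $\hat\gamma_ig$ and $\hat\gamma_j$ by $\hat\gamma_j/g$. Equation (1) is preserved. The new solution is not Gaussian, because $\log|g|$ is bounded and not constant.

\textbf{Sufficiency.} Assume $(a)$ and $(b)$, and let $(\mu_j)$ be a solution.

\textbf{1.} The subgroups $(\eps_j-\eps_i)Y$, $i\ne j$, all contain $Y'=\R^a\times N\Z^m$ for some $N\ge1$. By (3), on each coset $c$ of $Y'$ the function $\psi_j$ coincides with a polynomial $p_{j,c}$. In the proof of Theorem 3, take the support of $\hat\kappa$ so small that Poisson summation applies to $Y'$. Then $\phi_j$ is the average over $c$ of the polynomials $p_{j,c}*\kappa_j$, and each of them is nonnegative on $\R^r$.

By Lemma 6, $\phi_j$ is invariant under $V_j^\perp$. So each $p_{j,c}*\kappa_j$ is bounded, and hence constant, on the cosets of $V_j^\perp$. It follows that every $p_{j,c}$ is invariant under $V_j^\perp$.

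\textbf{2.} We show that $\psi_j(y)\to0$ as $q_jy\to0$. Let $F=A(X,Y')$, a finite group. Fourier expansion on $Y/Y'$ gives
$$p_{j,c}=\sum_{z\in F}(z,c)\,p^z_j,\qquad \psi_j(y)=\sum_{z\in F}(z,y)\,p^z_j(y)$$
with complex polynomials $p_j^z$. Substitute this in (2), and recall that distinct characters of $Y\times Y$ are linearly independent over the polynomials. If $z\ne0$ and $p_j^z\ne0$, the character $(z,u)(\delta_jz,v)$ must occur for another index $i$. Then $\delta_iz=\delta_jz$, and $z\notin T_j$ by $(a)$. The trivial character gives $\sum_jp_j^0(0)=0$.

Let $C_j$ be the subgroup of those $c\in Y/Y'$ for which $0$ is in the closure of $q_j(c)$. By step 1 and continuity, $p_{j,c}(0)\ge0$ for $c\in C_j$. If $z\in F$ is trivial on $C_j$, then $(z,y)\to1$ as $q_jy\to0$. In that case $z$ defines a character of $G_j^*$, so $z\in\pi(V_j)$, and $z\in T_j$ because it has finite order.

Hence the average of $p_{j,c}(0)$ over $c\in C_j$ equals $p_j^0(0)$. These averages are nonnegative and their sum over $j$ is zero. So $p_{j,c}(0)=0$ for all $c\in C_j$, which proves the claim.

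\textbf{3.} By Lemma 5 we may assume that $\hat\mu_j=\hat\lambda_j\circ q_j$, where $\lambda_j$ is a distribution on $G_j$. By step 1, $\psi_j(y)$ stays bounded when $q_jy$ does, so $\hat\lambda_j$ does not vanish. The finite group $\Ker(\delta_i-\delta_j)$ meets $\pi(V_j)$ only in $0$, by $(a)$. Therefore $q_j((\eps_j-\eps_i)Y)$ is dense in $G_j^*$. Now (3) shows that $\hat\lambda_j$ is a multiplicative polynomial of degree at most $n$.

Write the elements of $G_j^*=\R^{a_j}\times T_j^*$ as $s+k$. The restriction of $\hat\lambda_j$ to $\R^{a_j}$ is Gaussian by the Marcinkiewicz theorem. So Lemma 3 applies to the single distribution $\lambda_j$ on $G_j$. By (4), the phase of $\hat\lambda_j$ is a character times a function $l_j(k)$. The $l_j$ satisfy the hypotheses of $(b)$, so they are characters. Thus the phases of the $\hat\mu_j$ are characters.

\textbf{4.} Regard $\psi_j$ as an even polynomial on $G_j^*$. By Lemma 3,
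$$\psi_j(s+k)=\psi_j(s)+b_j(s,k)+\psi_j(k),\qquad b_j(s,k)^2\le4\psi_j(s)\psi_j(k).$$
Let $d\le n$ be the largest degree of the polynomials $\psi_j(k)$. Then $b_j$ is linear in $s$ and has degree at most $d/2$ in $k$. If $d\le2$, all $\psi_j$ are quadratic and all $\mu_j$ are Gaussian.

Suppose that $d\ge4$. Since $1+d/2<d$, the homogeneous parts of degree $d$ of the $\psi_j$ depend only on $k$. Take the terms of degree $d$ in the polynomial identity (2), and differentiate $d-3$ times in $u$ in a generic direction. We obtain cubic forms $c_j$ on $T_j^*$, not all zero, such that $\sum c_j(u+\eps_jv)$ does not depend on $v$. The functions $l_j=e^{i\tau c_j}$ are Hermitian and satisfy (1). For a suitable real $\tau$ they are not all characters. This contradicts $(b)$. $\Box$

\textbf{Remark 3.} For $X=\T^m$ the conditions of Theorem 4 can be checked by an algorithm from the integer matrices $\delta_j$. Tarski's procedure yields a solution of (10) with maximal ranks and real algebraic entries. The tori $T_j$ and condition $(a)$ are then found by linear algebra over $\mathbb Q$ and $\Z$. Write $l_j(k)=\prod_{|\nu|\le n}\zeta_{j\nu}^{\binom k\nu}$ with $\zeta_{j\nu}\in\T$. Condition $(b)$ becomes an inclusion between two subgroups of a torus, each given by finitely many explicit equations with integer exponents.

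For two variables the criterion is simpler.

\textbf{Corollary 1.} \textit{Let $X=\R^a\times\T^m$, $L_1=\xi_1+\xi_2$ and $L_2=\xi_1+\delta\xi_2$, where $\delta$ is any topological automorphism. Then $V$ is the sum of the eigenspaces of $\delta$ with negative eigenvalues. Every solution has the form $\mu_j=\gamma_j*\rho_j$, where $(\gamma_1,\gamma_2)$ is a Gaussian solution and the $\rho_j$ are signed measures on the finite group $\{x\in T_V:2(x-\delta x)=0\}$. Non-Gaussian solutions exist if and only if the characteristic polynomial of the integer matrix $\delta|_{\T^m}$ has a nonconstant factor over $\mathbb Q$ all of whose roots are negative.}

\textbf{Proof.} Equation (10) gives $A_1=-A_2\eps=-\delta A_2$. So $A_1$ and $A_2$ have a common range. On it $-\delta=A_1A_2^{-1}$ is diagonalizable with positive eigenvalues. Conversely, if $\delta x=-cx$ with $c>0$, then $A_2=xx^{\top}$ and $A_1=cA_2$ satisfy (10). This identifies $V_1=V_2=V$.

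By Theorem 3, a solution comes, after shifts, from a solution on $G_V$. On $G_V$ we have $\det(I-\delta)\ne0$, so $2\theta G_V^*$ is open and has finite index. Its annihilator is the finite group in the statement. By Theorem 2 for $G_V$, the Hermitian functions $\hat\mu_j/\hat\gamma_j$ are constant on the cosets of $2\theta G_V^*$. They are therefore Fourier transforms of signed measures on that annihilator.

If $T_V=\{0\}$, all solutions are Gaussian. Otherwise $\det(I-\delta|_{T_V})>1$, so $\delta$ has a nonzero fixed point in $T_V$, and condition $(a)$ fails. In this case the characteristic polynomial of $\delta|_{T_V}$ is a factor of the stated kind. Conversely, if $\chi$ is an irreducible factor with only negative roots, then the kernel of the matrix $\chi(\delta|_{\T^m})$ is a nonzero rational subspace contained in $V$. Hence $T_V\ne\{0\}$. $\Box$

\end{document}
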